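\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Zad}{\mathbb{Z}_{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Cracks, thin gaps, and the limits of error estimates\\ for fractional semilinear optimal control on polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Lipschitz polytopes, finite element schemes for semilinear optimal control of the integral fractional Laplacian are known to converge with order $\min\{2s,1\}$, up to logarithms. We determine how far the Lipschitz hypothesis can be relaxed. We assume second order sufficient conditions, and that either the discrete states or the relevant derivatives of the nonlinearities are uniformly bounded. The order then persists on every polytope without cracks. On a polytope with a crack it persists if and only if $s\le 1/4$. For $s>1/4$ the sharp rate on quasi-uniform meshes is $\rho(h)=h^{|2s-1|}$, or $\rho(h)=1/|\log h|$ if $s=1/2$. On such a polytope there are problems for which no shape regular mesh with $N$ elements does better than $\rho(N^{-1/(n-1)})$, so that for $s=1/2$ the cost is exponential in the inverse tolerance. The loss is already visible among Lipschitz polytopes. On a ring split by a gap of width $2\delta$, the squared energy error for the unit load on quasi-uniform meshes is comparable to $\rho(\delta+h)-\rho(\delta)$, uniformly in $\delta$ and $h$.
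\end{abstract}

\noindent\textbf{Key words.} optimal control, integral fractional Laplacian, non-Lipschitz polytopes, cracks, domain perturbation, finite elements, lower error bounds.

\noindent\textbf{AMS subject classifications.} 35R11, 49M25, 65N15, 65N30.

\section{Introduction}
We ask on which polytopes the known finite element error bounds for fractional semilinear optimal control are true. Let $\Omega\subset\R^n$, $n\geq2$, be a bounded open polytope, not necessarily Lipschitz. Let $s\in(0,1)$, $\alpha>0$, and $\mathfrak a<\mathfrak b$. The problem is to minimize
\begin{equation}\label{eq:J}
J(u,z)=\int_\Omega L(x,u(x))\dd x+\frac\alpha2\int_\Omega z(x)^2\dd x
\end{equation}
over controls with $\mathfrak a\le z\le\mathfrak b$ and states that solve
\begin{equation}\label{eq:pde}
(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c=\R^n\setminus\Omega .
\end{equation}
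Here $(-\Delta)^s$ is the integral fractional Laplacian. The hypotheses on $a$ and $L$ are listed in section~\ref{sec:ass}.

Ot\'arola obtained error estimates for this problem on smooth domains \cite{O22} and then on Lipschitz polytopes \cite{O23}. He considered piecewise constant controls and the variational discretization of \cite{Hinze}. For both schemes he proved \cite[Theorems 7.4 and 7.7]{O23}, with an exponent $\kappa\ge1$, that
\begin{equation}\label{eq:known}
\|\bar z-\bar z_\T\|_{L^2(\Omega)}\lesssim h^{\min\{2s,1\}}|\log h|^{\kappa}.
\end{equation}
This rests on the regularity theory of Borthagaray and Nochetto \cite{BN} and on the finite element estimates of \cite{AB,BLN}. The domain perturbation estimates of \cite{ASSS} and the recent regularity results of \cite{CFR,MY} also concern Lipschitz domains. The energy spaces on non-Lipschitz sets are studied in \cite{CHM}, but we know of no finite element rates for \eqref{eq:pde} on such sets.

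A reentrant corner of any angle below $2\pi$ leaves the order in \eqref{eq:known} unchanged, so one might take the Lipschitz hypothesis to be technical. We show that it can be dropped, with one exception. A \emph{crack} is a boundary face that has $\Omega$ on both sides. Define $\rho(0)=0$ and, for $0<t\le\frac12$,
\begin{equation}\label{eq:rho}
\rho(t)=t^{|2s-1|}\ \text{ if }s\ne\tfrac12,\qquad \rho(t)=\frac1{\log(1/t)}\ \text{ if }s=\tfrac12 .
\end{equation}
Two rates will appear:
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
 & s<\frac14 & s=\frac14 & \frac14<s<\frac12 & s=\frac12 & s>\frac12\\ \hline
\theta_0(h) & h^{2s} & h^{1/2} & h^{2s} & h|\log h|^2 & h\\
\theta_1(h) & h^{2s} & h^{1/2}|\log h| & h^{1-2s} & |\log h|^{-1} & h^{2s-1}
\end{array}
\end{equation}
Note that $\theta_1=\rho$ for $s>\frac14$. Our contributions are the following.

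\begin{enumerate}[leftmargin=0.7cm]
\item \emph{Error estimates on all polytopes.} Under the assumptions of section~\ref{sec:ass} and second order sufficient conditions, convergent discrete stationary points have control error $O(\theta_0(h))$ if $\Omega$ has no crack, and $O(\theta_1(h))$ in general (Theorem~\ref{thm:control}). The Besov regularity of \cite{BN} for $L^2$ data extends to all polytopes without cracks (Theorem~\ref{thm:besov}).

\item \emph{Sharpness.} On every polytope with a crack and for every $s>\frac14$, the rate $\rho(h)$ is attained by both schemes on quasi-uniform meshes. Hence \eqref{eq:known} holds on $\Omega$ for all admissible data if and only if $\Omega$ has no crack or $s\le\frac14$ (Corollary~\ref{cor:main}).

\item \emph{A lower bound on all shape regular meshes.} Suppose that $\Omega$ has a crack and that $\bar z-a(\cdot,0)$ is bounded, nonnegative, and not zero. Then the $L^2$ errors in the state and the control add up to at least $c\rho(N^{-1/(n-1)})$ on every sufficiently fine mesh with $N$ elements (Theorem~\ref{thm:lowpair}). There are problems for which the control error alone is this large (Theorem~\ref{thm:lowcontrol}). For $s=\frac12$, accuracy $\varepsilon$ then requires $N\ge\exp(c/\varepsilon)$.

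\item \emph{Thin gaps in Lipschitz polytopes.} On a ring split by a gap of width $2\delta$, the squared energy error for the unit load on quasi-uniform meshes is comparable to $\rho(\delta+h)-\rho(\delta)$ (Theorem~\ref{thm:ring}). These domains have a fixed number of faces, fixed angles, and edges of length comparable to one. Thus the constant in \eqref{eq:known} cannot be bounded in terms of such data when $s>\frac14$.
\end{enumerate}

We do not claim that the rates are sharp for $s\le\frac14$, or that the bound in terms of $N$ is attained for $s\neq\frac12$.

For the upper bounds, we reduce the finite element error to the effect of eroding $\Omega$ by one mesh width. This effect is subadditive, by the argument that Choquet used for capacities \cite{Choquet}, so it suffices to treat the exterior of one convex set. There we use a global form of the variational difference quotient method of Savar\'e \cite{Savare,SS}, which was adapted to $(-\Delta)^s$ in \cite{ASSS,BN}. The lower bounds use an explicit one-dimensional barrier from the theory of stable processes \cite{BGR,Port}.

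\section{Notation and preliminaries}
We write $x=(x',x_n)$ and $H=\{x_n=0\}$, and $B_r$ is the open ball of radius $r$ about the origin. For a closed set $A$ we put $A_t=\{x:\dist(x,A)\le t\}$. Functions on $\Omega$ are extended by zero. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\R^n)$, and $\hat v$ is the unitary Fourier transform. Constants hidden in $\lesssim$ and $\approx$ never depend on $h$, $N$, or $\delta$.

\subsection{Polytopes and meshes}\label{sec:poly}
A \emph{polytope} is a bounded open set $\Omega$ whose closure has a conforming simplicial triangulation $\T_0$ such that $\partial\Omega$ is a union of $(n-1)$-dimensional faces of $\T_0$. A face in $\partial\Omega$ is a \emph{crack} if two simplices share it. A polytope without cracks need not be Lipschitz; two crossed bricks are the usual example.

If $\Omega$ has no crack, there are finitely many convex bodies $K^j$ with
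\begin{equation}\label{eq:cover}
\partial\Omega\subset\textstyle\bigcup_jK^j\subset\Omega^c .
\end{equation}
Indeed, the hyperplanes spanned by the faces of $\T_0$ cut a large cube into convex bodies, and we keep those whose interior lies outside $\overline\Omega$.

We say that $\Omega$ has a \emph{gap of half-width} $\delta\in[0,\frac1{16}]$ if, after a rigid motion,
\begin{equation}\label{eq:gap}
\Omega\cap B_1=\{x\in B_1:|x_n|>\delta\}.
\end{equation}
After a dilation, every polytope with a crack has a gap with $\delta=0$.

A \emph{mesh} $\T$ of $\Omega$ is a triangulation of the same kind as $\T_0$, with shape regularity coefficient at most a fixed number $\sigma$ and largest element diameter $h\le\frac1{16}$. It has $N$ elements. It is \emph{quasi-uniform} if all elements have diameter $\approx h$.

\subsection{Function spaces}
With the usual normalization constant $C(n,s)$, let
\[
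\A(v,w)=\frac{C(n,s)}2\iint\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{n+2s}}\dd x\dd y,\qquad
\|v\|_s^2=\A(v,v)=\int|\xi|^{2s}|\hat v|^2\dd\xi .
\]
Let $X\subset L^{2n/(n-2s)}(\R^n)$ be the completion of $C_0^\infty(\R^n)$ in $\|\cdot\|_s$. For an open set $U$, let $X(U)$ be the closure of $C_0^\infty(U)$ in $X$. Thus $X(\Omega)$ is the space $\tilde H^s(\Omega)$ as defined in \cite{O23}. If there is a crack and $s>\frac12$, it is smaller than the space of $H^s$ functions supported in $\overline\Omega$, because its elements have zero trace on the crack.

The space $X$ is stable under truncation, and $\A(v,(v-m)_+)\ge\|(v-m)_+\|_s^2$ for constants $m\geq0$. Elements of $X$ with compact support in $U$ belong to $X(U)$. Truncating by approximating sequences, we obtain
\begin{equation}\label{eq:ideal}
v\in X,\quad 0\le v\le\min\{u,u'\},\quad u\in X(U),\ u'\in X(U')\quad\Longrightarrow\quad v\in X(U\cap U').
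\end{equation}

The maps $\mathsf T_yv=v(\cdot-y)$ and $\mathsf D_tv=e^{-t(n-2s)/2}v(e^{-t}\,\cdot)$ are isometries of $X$. For every fixed ball $B$ and $0\le t\le1$,
\begin{equation}\label{eq:move}
\|v-\mathsf T_yv\|\lesssim|y|^s\|v\|_s,\qquad\|v-\mathsf D_tv\|_{L^2(B)}\lesssim t^s\|v\|_s .
\end{equation}
For the second bound, compare both $v(x)$ and $v(e^{-t}x)$ with the mean of $v$ over the ball of radius $t$ about $x$, and use Jensen's inequality.

We also need a one-dimensional inequality. If $\gamma>0$ and $I$ is an interval of length $r\le\frac12$, then
\begin{equation}\label{eq:1d}
\frac1r\int_Iw^2\lesssim k_\gamma(r)\|w\|_{H^\gamma(\R)}^2,\qquad
k_\gamma(r)=\begin{cases}r^{2\gamma-1},&\gamma<\frac12,\\ \log(1/r),&\gamma=\frac12,\\ 1,&\gamma>\frac12.\end{cases}
\end{equation}
To see this, bound the frequencies below $1/r$ in $L^\infty$ and the others in $L^2$. We apply it on lines, using
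\begin{equation}\label{eq:slice}
\int_{\R^{n-1}}\|w(x',\cdot)\|^2_{H^\gamma(\R)}\dd x'\le\|w\|^2_{H^\gamma(\R^n)}.
\end{equation}

\subsection{The rates}
We write $\theta=\theta_0$ if $\Omega$ has no crack and $\theta=\theta_1$ otherwise. In all cases $h^{2s}\lesssim\theta(h)$. We also put
\[
\omega_\delta(r)=\rho(\delta+r)-\rho(\delta).
\]
We have $\rho'\gtrsim1$, and $\rho'(t)\approx\rho'(t')$ for $t\le t'\le2t\le\frac12$. Hence, for $\delta,r\le\frac18$,
\begin{equation}\label{eq:omega}
r\lesssim\omega_\delta(r)\lesssim\omega_\delta(r/2),\qquad\omega_\delta(r)\approx r\rho'(\delta)\ \text{ if }r\le\delta .
\end{equation}

\subsection{Assumptions}\label{sec:ass}
Subscripts denote derivatives in the second variable.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} The functions $a$ and $L$ are Carath\'eodory and of class $C^2$ in $u$, and $a_u\ge0$. Moreover $L(\cdot,0)\in L^1(\Omega)$ and $a(\cdot,0),L_u(\cdot,0)\in L^q(\Omega)$ for some $q\ge2$ with $q>n/2s$.
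\item\label{A2} The functions $a_u$, $a_{uu}$, and $L_{uu}$ are bounded on $\Omega\times[-m,m]$ for every $m>0$.
\item\label{A3} Either the discrete states under consideration are bounded in $L^\infty(\Omega)$ uniformly in $\T$, or the three functions in \ref{A2} are bounded on $\Omega\times\R$.
\end{enumerate}
These conditions follow from the hypotheses on the data under which \eqref{eq:known} is proved in \cite{O23}, where we read the local Lipschitz continuity of $L_u$ as uniform in $x$. The first alternative in \ref{A3} is assumed there in order to bound these derivatives. Our examples satisfy the second alternative.

\section{Fractional PDEs on polytopes}
\subsection{Weak formulation}
Let $U$ be open and let $f\in L^2(\R^n)$ have bounded support. We define $G_Uf\in X(U)$ by $\A(G_Uf,v)=(f,v)$ for all $v\in X(U)$. We write $G=G_\Omega$, and $\tau=G1$ is the torsion function. By comparison, $G_Uf\ge0$ if $f\ge0$. Moreover, if $0\le V\in L^\infty(\Omega)$ and $u\in X(\Omega)$ solves $\A(u,v)+(Vu,v)=(f,v)$ for all $v\in X(\Omega)$, then $u\ge0$ whenever $f\ge0$, and in general
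\begin{equation}\label{eq:riesz}
|u|\le G|f|\le c\,|\cdot|^{2s-n}*|f| .
\end{equation}
In particular $\|u\|_{L^\infty}\lesssim\|f\|_{L^q}$.

Let $\Zad=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\}$. For $z\in\Zad$, the state $u(z)\in X(\Omega)$ solves
\begin{equation}\label{eq:state}
\A(u,v)+(a(\cdot,u),v)=(z,v)\quad\forall v\in X(\Omega).
\end{equation}
Under \ref{A1}--\ref{A2} there is a unique bounded solution, bounded uniformly in $z$. Indeed, after truncating $a$ the theory of monotone operators applies. The solution satisfies \eqref{eq:riesz} with $f=z-a(\cdot,0)$, so the truncation can be removed. No regularity of $\partial\Omega$ is used.

\subsection{Erosion of the domain}
Let $E(U)=(f,G_Uf)=\max_{v\in X(U)}\{2(f,v)-\|v\|_s^2\}$. For a closed set $A$, define
\[
\D_f(U,A)=\min_{v\in X(U\setminus A)}\|G_Uf-v\|_s^2=\|G_Uf-G_{U\setminus A}f\|_s^2=E(U)-E(U\setminus A).
\]

\begin{lemma}[monotonicity and subadditivity]\label{lem:sub}
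If $f\ge0$, then $\D_f(U,A)$ is nondecreasing in $U$ and in $A$, and $\D_f(U,A\cup A')\le\D_f(U,A)+\D_f(U,A')$.
\end{lemma}
\begin{proof}
Let $u=G_Uf$ and $u'=G_{U'}f$. By \eqref{eq:ideal}, $\min\{u,u'\}\in X(U\cap U')$, and hence $\max\{u,u'\}\in X(U\cup U')$. Comparing integrands gives
\[
\|\min\{u,u'\}\|_s^2+\|\max\{u,u'\}\|_s^2\le\|u\|_s^2+\|u'\|_s^2 .
\]
Therefore $E(U)+E(U')\le E(U\cap U')+E(U\cup U')$. If $U\subset U'$, we apply this to $U$ and $U'\setminus A$ and get $E(U)+E(U'\setminus A)\le E(U\setminus A)+E(U')$. This is monotonicity in $U$, and monotonicity in $A$ is clear. Finally, $\D_f(U,A\cup A')=\D_f(U,A)+\D_f(U\setminus A,A')$.
\end{proof}

\begin{lemma}[cutoff]\label{lem:cut}
Let $u=G_Uf$ and let $A$ be compact.
\begin{enumerate}[label=(\roman*)]
\item Let $\eta:\R^n\to[0,1]$ be Lipschitz and equal to one near $A$. If $U$ or the support of $\eta$ is bounded, then
\[
\D_f(U,A)\le(f,\eta^2u)+\frac{C(n,s)}2\iint u(x)u(y)\frac{(\eta(x)-\eta(y))^2}{|x-y|^{n+2s}}\dd x\dd y .
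\]
\item If $\|u(\cdot+y)\|_{L^2(U\cap A_{3h})}\le M(1+|y|/h)^s$ for all $y\in\R^n$, then
\[
\D_f(U,A_h)\lesssim M\|f\|_{L^2(U\cap A_{3h})}+h^{-2s}M^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $(1-\eta)u\in X(U\setminus A)$, we have $\D_f(U,A)\le\|\eta u\|_s^2$. Expanding the integrand shows that $\|\eta u\|_s^2$ equals $\A(u,\eta^2u)$ plus the stated double integral term.

(ii) Take $\eta=1$ on $A_{2h}$ and $\eta=0$ outside $A_{3h}$, with Lipschitz constant $1/h$. The integrand vanishes unless one of the two points lies in $U\cap A_{3h}$. By the Cauchy--Schwarz inequality, the double integral is at most
\[
2M^2\int(1+|y|/h)^s\min\{1,|y|/h\}^2|y|^{-n-2s}\dd y\lesssim h^{-2s}M^2 .\qedhere
\]
\end{proof}

In the next two results $h\le\frac1{16}$ and $f$ is supported in a fixed ball. Since $\D_f\lesssim\|f\|^2$, only small $h$ needs attention.

\begin{proposition}[convex bodies]\label{pro:convex}
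If $K$ is a convex body, then $\D_f(K^c,K_h)\lesssim\theta_0(h)\|f\|^2$. If $f$ is smooth, then $\D_f(K^c,K_h)\le C(f,K,s)\,h$.
\end{proposition}
\begin{proof}
Assume that $\|f\|=1$ and $B_{r_0}\subset K$. Put $u=G_{K^c}f$ and $\phi(t)=\|u-\mathsf D_tu\|_s$. By convexity $K_{r_0t}\subset e^tK$. Thus $\mathsf D_tu\in X((K_{r_0t})^c)$ and $\D_f(K^c,K_h)\le\phi(h/r_0)^2$. Since $\mathsf D_t$ is an isometry and $\mathsf D_tu$ is an admissible test function for $t\ge0$,
\begin{equation}\label{eq:phi}
\phi(t)^2=2\A(u,u-\mathsf D_tu)=2(f,u-\mathsf D_tu).
\end{equation}
For smooth $f$ we move the dilation onto $f$ and get $\phi(t)^2\le Ct$. In general, \eqref{eq:phi} and \eqref{eq:move} give, for $t\le1$,
\[
2\phi(t)^2-\phi(2t)^2=2\big(f,(I-\mathsf D_t)^2u\big)\lesssim t^s\phi(t).
\]
Hence $\phi(t)\le2^{-1/2}\phi(2t)+Ct^s$. As $\phi\lesssim1$, iteration yields
\[
t^{-1/2}\phi(t)\lesssim1+\sum_{k\ge0,\ 2^kt\le1}(2^kt)^{s-1/2},
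\]
that is, $\phi(t)^2\lesssim\theta_0(t)$ for small $t$.
\end{proof}

\begin{proposition}[boundary faces]\label{pro:flat}
Let $F\subset\partial\Omega$ be an $(n-1)$-simplex and let $0\le f\in L^2(\Omega)$. Then $\D_f(\Omega,F_h)\lesssim\theta_1(h)\|f\|^2$. The constant depends only on $n$, $s$, $\diam\Omega$, and the inradius $r_0$ of $F$.
\end{proposition}
\begin{proof}
Assume that $\|f\|=1$ and that $F\subset H$ has its incenter at the origin. We consider three cases. In the first two we use that the Bessel kernel dominates the Riesz kernel on bounded sets. By \eqref{eq:riesz}, this gives
\[
0\le Gf\lesssim w:=(1-\Delta)^{-s}f,\qquad\|w\|_{H^{2s}(\R^n)}=1 .
\]

\emph{Case} 1: $s<\frac12$. Every translate of $F_{3h}$ lies in a slab of width $6h$. By \eqref{eq:1d} and \eqref{eq:slice}, Lemma~\ref{lem:cut}(ii) applies with $M^2\approx hk_{2s}(h)$. This is $h^{4s}$, $h|\log h|$, or $h$ for $s<\frac14$, $s=\frac14$, or $s>\frac14$. In each case $M+h^{-2s}M^2\lesssim\theta_1(h)$.

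\emph{Case} 2: $s=\frac12$. Now $w\in H^1(\R^n)$, so $\sup_t\|w(\cdot,t)\|_{L^2(\R^{n-1})}\lesssim1$. Let
\[
\eta_1(t)=\min\{1,\log_+(1/|t|)/\log(1/(2h))\}.
\]
This is the trace of a radial function on $\R^2$ whose squared $H^1$ norm is $\lesssim1/|\log h|$. Hence $\|\eta_1\|^2_{H^{1/2}(\R)}\lesssim1/|\log h|$. Apply Lemma~\ref{lem:cut}(i) with $u=Gf$, $A=F_h$, and $\eta(x)=\eta_1(x_n)$. The first term is $\lesssim\|\eta_1\|_{L^4(\R)}^2$. In the second we use $2u(x)u(y)\le u(x)^2+u(y)^2$ and integrate in $y'$ and then in $x'$. Both terms are $\lesssim\|\eta_1\|^2_{H^{1/2}(\R)}$.

\emph{Case} 3: $s>\frac12$. By Lemma~\ref{lem:sub} it suffices to bound $\D_f(F^c,F_h)$. Let $u=G_{F^c}f$.

We first prove tangential regularity. If $0<t\le1$, $y\in H$, and $|y|\le r_0t$, then $F\subset e^tF+y$. Thus $\mathsf T_y\mathsf D_tu\in X(F^c)$ and, as in \eqref{eq:phi},
\begin{equation}\label{eq:tang}
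\|u-\mathsf T_y\mathsf D_tu\|_s^2=2(f,u-\mathsf T_y\mathsf D_tu)\lesssim t^s .
\end{equation}
We have $\|u-\mathsf T_yu\|_s=\|\mathsf D_tu-\mathsf T_{e^ty}\mathsf D_tu\|_s$. Two applications of \eqref{eq:tang} therefore give $\|u-\mathsf T_yu\|_s^2\lesssim\min\{1,|y|^s\}$ for all $y\in H$. Since $0<2s-1<s$, we may integrate this against $|y|^{-(n-1)-(2s-1)}$ over $H$. We obtain
\begin{equation}\label{eq:tang2}
\int|\xi'|^{2s-1}|\xi|^{2s}|\hat u|^2\dd\xi\lesssim1 .
\end{equation}

Next we show that the flux through $F$ is square integrable. The distribution $(-\Delta)^su-f$ is supported in $F$, so its Fourier transform $g=|\xi|^{2s}\hat u-\hat f$ is a polynomial in $\xi_n$. Because $\int|\xi|^{-2s}|g|^2<\infty$, it does not depend on $\xi_n$. Since $\int_\R|\xi|^{-2s}\dd\xi_n=c|\xi'|^{1-2s}$, the bound \eqref{eq:tang2} gives
\[
\|g\|_{L^2(\R^{n-1})}^2\approx\int|\xi'|^{2s-1}|\xi|^{-2s}|g|^2\dd\xi\lesssim1+\int|\xi|^{-1}|\hat f|^2\dd\xi\lesssim1 .
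\]
Also $\|\hat f(\cdot,\xi_n)\|_{L^2(\R^{n-1})}\lesssim1$ for all $\xi_n$, because $f$ has bounded support.

The Fourier transform of $u(\cdot+y)-u$ is $(e^{iy\cdot\xi}-1)|\xi|^{-2s}(\hat f+g)$. As $2s>1$, the multiplier is at most $2\min\{1,|y||\xi_n|\}|\xi_n|^{-2s}$ in modulus. The integral of this function in $\xi_n$ is $c|y|^{2s-1}$. By Minkowski's inequality, $\|u(\cdot+y)-u\|_{L^2(H)}\lesssim|y|^{2s-1}$. Since $u$ has zero trace on $F$,
\begin{equation}\label{eq:trace}
\|u(\cdot+y)\|_{L^2(F)}\lesssim|y|^{2s-1}\quad\forall y\in\R^n .
\end{equation}

Finally, let $t=3h/r_0\le1$, $U=(e^tF)^c$, and $v=\mathsf D_tu$. Then $v=G_Uf_t$, where $f_t$ is a dilate of $f$ with $\|f_t\|\le1$. We have $F_{3h}\subset e^tF\times[-3h,3h]$, so \eqref{eq:trace} gives
\[
\|v(\cdot+y)\|_{L^2(F_{3h})}\lesssim h^{1/2}(h+|y|)^{2s-1}\le h^{2s-1/2}(1+|y|/h)^s .
\]
By Lemma~\ref{lem:cut}(ii), the squared distance from $v$ to $X((F_h)^c)$ is $\lesssim h^{2s-1}$. By \eqref{eq:tang}, $\|u-v\|_s^2\lesssim h^s\le h^{2s-1}$. This concludes the proof.
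\end{proof}

\begin{theorem}[erosion]\label{thm:erosion}
For every polytope $\Omega$, every $f\in L^2(\Omega)$, and $h\le\frac1{16}$,
\[
\D_f(\Omega,(\partial\Omega)_h)\lesssim\theta(h)\|f\|^2 .
\]
The bound with $\theta_1$ holds on every polytope, with a constant that depends only on $n$, $s$, $\diam\Omega$, the number of boundary faces of $\T_0$, and their least inradius.
\end{theorem}
\begin{proof}
Since $\D_f^{1/2}$ is a seminorm in $f$, we may assume that $f\geq0$. For $\theta_1$, sum Proposition~\ref{pro:flat} over the boundary faces, using Lemma~\ref{lem:sub}. If there is no crack, \eqref{eq:cover} and Lemma~\ref{lem:sub} give
\[
\D_f(\Omega,(\partial\Omega)_h)\le\sum_j\D_f\big((K^j)^c,(K^j)_h\big),
\]
and Proposition~\ref{pro:convex} applies.
\end{proof}

\subsection{Regularity estimates}
Let $\varphi\in C_0^\infty(B_{1/2})$ be radial and nonnegative with integral one, and let $\varphi_h=h^{-n}\varphi(\cdot/h)$. Convolution with $\varphi_h$ has a real, rapidly decreasing symbol $\mu(h\xi)$ with $1-\mu(\xi)\approx\min\{1,|\xi|\}^2$. Define
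\[
m_h(v)^2=\int\min\{1,h|\xi|\}^2|\xi|^{2s}|\hat v|^2\dd\xi .
\]

\begin{lemma}[mollification]\label{lem:moll}
Let $u=Gf$, $w=G_{\Omega\setminus(\partial\Omega)_h}f$, and $\tilde w=\varphi_h*w$. Then $\tilde w\in C_0^\infty(\Omega)$ and
\[
\|w-\tilde w\|_s\lesssim m_h(w)\lesssim\|u-w\|_s+h^s\|f\| ,
\]
with constants that depend only on $n$ and $s$. If $f$ is constant on $\Omega$, the last term can be omitted.
\end{lemma}
\begin{proof}
The claim on the support is clear. Plancherel's theorem gives $\|w-\tilde w\|_s\lesssim m_h(w)$, $\|w-\tilde w\|\lesssim h^sm_h(w)$, and $m_h(w)^2\approx\A(w,w-\tilde w)$. Since $w-\tilde w\in X(\Omega)$,
\[
\A(w,w-\tilde w)=\A(w-u,w-\tilde w)+(f,w-\tilde w)\lesssim\big(\|u-w\|_s+h^s\|f\|\big)m_h(w).
\]
If $f$ is constant on $\Omega$, then $(f,w-\tilde w)=0$.
\end{proof}

\begin{theorem}[Besov regularity]\label{thm:besov}
Let $\Omega$ be a polytope, $f\in L^2(\Omega)$, and $u=Gf$. Then
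\begin{equation}\label{eq:besov}
\int_{|\xi|\ge1/t}|\hat u|^2\dd\xi\lesssim t^{2s}\theta(t)\|f\|^2,\qquad0<t\le\tfrac1{16}.
\end{equation}
If $\Omega$ has no crack, then $u\in B^{s+\min\{s,1/2\}}_{2,\infty}(\R^n)$ for $s\ne\frac12$, and $u\in H^{1-\epsilon}(\R^n)$ for $s=\frac12$ and every $\epsilon>0$. If $\Omega$ has a crack and $s>\frac12$, then $u\in B^{2s-1/2}_{2,\infty}(\R^n)$.
\end{theorem}
\begin{proof}
The integral is at most $t^{2s}m_t(u)^2$. With $w$ as in Lemma~\ref{lem:moll} for $h=t$, we have $m_t(u)\le m_t(w)+\|u-w\|_s$. Now apply that lemma and Theorem~\ref{thm:erosion}.
\end{proof}

\subsection{Behavior near a gap}
For $\delta>0$ define
\[
\Phi_\delta(t)=\int_\delta^{\max\{|t|,\delta\}}(r^2-\delta^2)^{s-1}\dd r .
\]
For $0<\delta\le\frac18$ let $W_\delta=\Phi_\delta/\Phi_\delta(1)$. For $t\ne0$, the limit as $\delta\downarrow0$ is $W_0(t)=|t|^{2s-1}$ if $s>\frac12$, and $W_0(t)=1$ if $s\le\frac12$. Since
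\[
\Phi_\delta(\delta+r)=r^s\int_0^1t^{s-1}(2\delta+rt)^{s-1}\dd t,
\]
we have
\begin{equation}\label{eq:growth}
W_\delta(\delta+r)\le W_\delta(\delta+\lambda r)\le\lambda^sW_\delta(\delta+r),\qquad r>0,\ \lambda\ge1 .
\end{equation}
Moreover, $\Phi_\delta(\delta+r)\approx r^s\delta^{s-1}$ for $r\le\delta$, and $\Phi_\delta(\delta+r)\approx\delta^{2s-1}+\int_\delta^rt^{2s-2}\dd t$ for $r\ge\delta$. Together with \eqref{eq:omega}, this gives for $r,\delta\le\frac18$
\begin{align}
r^{1-2s}W_\delta(\delta+r)^2&\approx\omega_\delta(r)&&\text{if }r\le\delta\text{ or }s\ne\tfrac12,\label{eq:size1}\\
W_\delta(\delta+r)&\approx\frac{\log(1+r/\delta)}{\log(1/\delta)}&&\text{if }r\ge\delta>0\text{ and }s=\tfrac12 .\label{eq:size2}
\end{align}

The following fact is classical \cite{BGR,Port}. We recall a short derivation.

\begin{lemma}[the one-dimensional profile]\label{lem:profile}
For $\delta>0$, $(-\Delta)^s\Phi_\delta(t)=0$ whenever $|t|>\delta$.
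\end{lemma}
\begin{proof}
By scaling, let $\delta=1$. The function $(-\Delta)^s(1-t^2)_+^s$ is constant on $(-1,1)$ \cite{Getoor}. Differentiating, we see that $g(t)=t(1-t^2)_+^{s-1}$ is $s$-harmonic on $(-1,1)$. The Kelvin transform preserves $s$-harmonicity \cite{BZ}, so $|t|^{2s-1}g(1/t)=\Phi_1'(t)$ is $s$-harmonic for $|t|>1$. Hence $(-\Delta)^s\Phi_1$ is constant on $(1,\infty)$. It tends to zero at infinity, because $\Phi_1(t)\lesssim1+|t|^s$ and $|\Phi_1''(t)|\lesssim|t|^{2s-3}$ for $|t|\ge2$.
\end{proof}

The next result is in the spirit of the uniform boundary Harnack principle of \cite{BKK}. We prove it with barriers.

\begin{proposition}[pointwise bounds]\label{pro:barrier}
Let $\Omega$ be bounded and open, and let $0\le\delta\le\frac18$.
\begin{enumerate}[label=(\roman*)]
\item If $\Omega\supset B_1\cap\{|x_n|>\delta\}$, then $\tau(x)\gtrsim W_\delta(x_n)$ a.e.\ in $B_{1/4}$.
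\item If $\Omega\cap B_1\subset\{|x_n|>\delta\}$, then $\tau(x)\lesssim W_\delta(x_n)$ a.e.\ in $B_{1/4}$.
\end{enumerate}
The constants depend only on $n$, $s$, and $\diam\Omega$.
\end{proposition}
\begin{proof}
First let $\delta>0$ and $O=B_{1/2}\cap\{|x_n|>\delta\}$. Choose $\chi\in C_0^\infty(B_1)$ and $\psi\in C_0^\infty(B_{1/2})$ with values in $[0,1]$, such that $\chi=1$ on $B_{3/4}$ and $\psi=1$ on $B_{1/4}$. Put $b(x)=\chi(x)W_\delta(x_n)$, so that $0\le b\le1$.

The function $b$ lies in $C^s\cap W^{1,1}$. Hence $\|b-\mathsf T_yb\|^2\le C_\delta|y|^{1+s}$, and $b\in X$. Approximating $b$ by $(b-\epsilon)_+$ shows that $b\in X(\{|x_n|>\delta\})$. By Lemma~\ref{lem:profile},
\[
(-\Delta)^sb(x)=C(n,s)\int\frac{(1-\chi(y))W_\delta(y_n)}{|x-y|^{n+2s}}\dd y\approx1,\qquad x\in O .
\]
This holds uniformly in $\delta$, because $W_\delta(y_n)\lesssim1+|y|^s$ by \eqref{eq:growth}, and $W_\delta(y_n)\ge1$ for $|y_n|\ge1$. Also $(-\Delta)^s\psi$ is bounded.

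(i) Let $g=b+\psi-\Lambda\tau$. For a large constant $\Lambda$ we have $(-\Delta)^sg\le0$ in $O$. Since $(g-1)_+\le\min\{b,\psi\}$, this function belongs to $X(O)$ by \eqref{eq:ideal}. Testing with it gives $g\le1$. On $B_{1/4}$ this reads $W_\delta\le\Lambda\tau$.

(ii) Let $m=\|\tau\|_{L^\infty}\lesssim1$ and $g=\tau+m\psi-\Lambda b$. For large $\Lambda$ we have $(-\Delta)^sg\le0$ in $\Omega\cap B_{1/2}\subset O$. Since $(g-m)_+\le\min\{\tau,m\psi\}$, this function belongs to $X(\Omega\cap B_{1/2})$. Testing with it gives $g\le m$. On $B_{1/4}$ this reads $\tau\le\Lambda W_\delta$.

For $\delta=0$, part (i) follows by letting $\delta\downarrow0$. For part (ii), apply the result to $\Omega\setminus(\overline{B_1}\cap\{|x_n|\le\delta\})$. These sets increase to $\Omega$ as $\delta\downarrow0$, so their torsion functions converge to $\tau$ in $X$.
\end{proof}

We pass from $\tau$ to semilinear states by a familiar nonlocal form of Hopf's lemma; compare \cite{RS}.

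\begin{lemma}[comparison with the torsion function]\label{lem:hopf}
Assume \ref{A1}--\ref{A2}. Let $z\in\Zad$ be such that $z-a(\cdot,0)$ is bounded, nonnegative, and not zero. Then $c_1\tau\le u(z)\le c_2\tau$ for some $c_1,c_2>0$.
\end{lemma}
\begin{proof}
The state $u=u(z)$ solves a linear equation with a potential $0\le V\le M$ and load $z-a(\cdot,0)$. Thus $0\le u\le c_2\tau$ and $u\ne0$. Choose $\lambda>0$ with $u_\lambda=(u-\lambda)_+\ne0$. Let $\epsilon\|\tau\|_{L^\infty}\le\lambda$, and put
\[
v=(\epsilon\tau-u)_+=(\epsilon\tau-u+u_\lambda)_+ .
\]
Since $u_\lambda v=0$, we have $\A(u_\lambda,v)\le-c\int v$ with $c=C(n,s)(\diam\Omega)^{-n-2s}\int u_\lambda>0$. Also $\A(u,v)\ge-M\epsilon\|\tau\|_{L^\infty}\int v$. Therefore
\[
\|v\|_s^2\le\A(\epsilon\tau-u+u_\lambda,v)\le\big(\epsilon+M\epsilon\|\tau\|_{L^\infty}-c\big)\int v ,
\]
and $v=0$ for small $\epsilon$.
\end{proof}

\begin{remark}[loss of regularity]\label{rk:reg}
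Let $s>\frac12$. Near an interior point of a crack, the states of Lemma~\ref{lem:hopf} are comparable to $|x_n|^{2s-1}$. Every $w\in H^{2s-1/2}(\R)$ satisfies $w(t)-w(0)=o(|t|^{2s-1})$. By \eqref{eq:slice}, these states are not in $H^{2s-1/2}(\R^n)$. The last exponent in Theorem~\ref{thm:besov} is therefore sharp.
\end{remark}

\section{Fractional semilinear PDE-constrained optimization}
We recall the optimality conditions in the form used in \cite{O22,O23}. Let $j(z)=J(u(z),z)$. The adjoint state $p(z)\in X(\Omega)$ solves
\begin{equation}\label{eq:adjoint}
\A(p,v)+(a_u(\cdot,u)p,v)=(L_u(\cdot,u),v)\quad\forall v\in X(\Omega),
\end{equation}
with $u=u(z)$. By \eqref{eq:riesz} it is bounded, uniformly in $z\in\Zad$. For $\bar z\in\Zad$ write $\bar u=u(\bar z)$, $\bar p=p(\bar z)$, and $\bar{\mathfrak p}=\bar p+\alpha\bar z$. The first order condition is
\begin{equation}\label{eq:first}
(\bar{\mathfrak p},z-\bar z)\ge0\quad\forall z\in\Zad .
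\end{equation}

The critical cone $C_{\bar z}$ consists of all $v\in L^2(\Omega)$ such that $v\ge0$ where $\bar z=\mathfrak a$, $v\le0$ where $\bar z=\mathfrak b$, and $\bar{\mathfrak p}v=0$ a.e. Let $y_v\in X(\Omega)$ solve $(-\Delta)^sy_v+a_u(\cdot,\bar u)y_v=v$ in $\Omega$. The second order sufficient condition is
\begin{equation}\label{eq:second}
j''(\bar z)v^2=\alpha\|v\|^2+\int_\Omega(L_{uu}-\bar p\,a_{uu})(x,\bar u)\,y_v^2\dd x>0\quad\forall v\in C_{\bar z}\setminus\{0\}.
\end{equation}

\section{Finite element approximation of fractional PDEs}
As in \cite{O23}, $\V(\T)\subset X(\Omega)$ is the space of continuous piecewise linear functions that vanish on $\partial\Omega$. Let $G_\T f\in\V(\T)$ be the Galerkin approximation of $Gf$. Let $P_\T$ be the $L^2(\Omega)$ projection onto piecewise constants. Splitting at frequency $1/h$ and using Poincar\'e's inequality on each element, we get for $v\in X(\Omega)$
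\begin{equation}\label{eq:P0}
\|v-P_\T v\|^2\lesssim\int\min\{1,h|\xi|\}^2|\hat v|^2\dd\xi\le h^{2s}\|v\|_s^2 .
\end{equation}

\subsection{Error estimates}
\begin{theorem}[error estimates]\label{thm:upper}
For every polytope $\Omega$, every mesh $\T$, and every $f\in L^2(\Omega)$,
\begin{equation}\label{eq:fe-erosion}
\|Gf-G_\T f\|_s^2\lesssim\D_f(\Omega,(\partial\Omega)_h)+h^{2s}\|f\|^2 .
\end{equation}
The constant depends only on $n$, $s$, and $\sigma$, and the last term can be omitted if $f$ is constant. Consequently,
\begin{equation}\label{eq:fe}
\|Gf-G_\T f\|_s\lesssim\theta(h)^{1/2}\|f\|,\qquad\|Gf-G_\T f\|+\|Gf-P_\T Gf\|\lesssim\theta(h)\|f\| .
\end{equation}
\end{theorem}
\begin{proof}
Let $w$ and $\tilde w$ be as in Lemma~\ref{lem:moll}. The Lagrange interpolant $I\tilde w$ belongs to $\V(\T)$. Put $e=\tilde w-I\tilde w$. Almost everywhere,
\[
|e(x)|+h|\nabla e(x)|\lesssim h^2\sup_{|y-x|\le h}|D^2\tilde w(y)| .
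\]
We bound the supremum by the scaled embedding $H^n\hookrightarrow L^\infty$ on the ball of radius $h$ about $x$, and then integrate in $x$. With $\|e\|_s\le\|e\|^{1-s}\|\nabla e\|^s$, this gives
\[
\|e\|_s^2\lesssim h^{4-2s}\sum_{k=0}^nh^{2k}\|D^{2+k}\tilde w\|^2\lesssim\int(h|\xi|)^{4-2s}(1+h|\xi|)^{2n}\mu(h\xi)^2|\xi|^{2s}|\hat w|^2\dd\xi\lesssim m_h(w)^2 .
\]
Hence $\|Gf-I\tilde w\|_s\lesssim\|Gf-w\|_s+m_h(w)$, and Lemma~\ref{lem:moll} yields \eqref{eq:fe-erosion}. The energy bound in \eqref{eq:fe} follows from Theorem~\ref{thm:erosion}. The $L^2$ bound for $Gf-G_\T f$ follows from
\[
((G-G_\T)f,g)=\A((G-G_\T)f,(G-G_\T)g).
\]

Finally, \eqref{eq:P0} and \eqref{eq:besov} give
\[
\|Gf-P_\T Gf\|^2\lesssim h^2\Big(1+\sum_{t=2^kh\le1/16,\ k\ge0}t^{2s-2}\theta(t)\Big)\|f\|^2 .
\]
If $\theta=\theta_0$ and $s\geq\frac12$, the bracket is $O(|\log h|^3)$ for $s=\frac12$ and $O(1)$ for $s>\frac12$. In the remaining cases we use $t^{2s}\lesssim\theta(t)$ and sum a geometric series, which bounds the bracket by $C(\theta(h)/h)^2$. In all cases the right-hand side is $\lesssim\theta(h)^2\|f\|^2$.
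\end{proof}

\subsection{Lower bounds}
\begin{theorem}[lower bound]\label{thm:lower}
Let $\Omega$ be a polytope with a gap of half-width $\delta\in[0,\frac1{16}]$. Let $u\in X(\Omega)$ satisfy $c_1\tau\le u\le c_2\tau$ with $c_1>0$. Then, for every mesh $\T$ and every $v\in\V(\T)$,
\[
\|u-v\|_s^2\gtrsim\omega_\delta\big(N^{-1/(n-1)}\big).
\]
If $\T$ is quasi-uniform, then $\|u-v\|_s^2\gtrsim\omega_\delta(h)$. The constants depend only on $n$, $s$, $\sigma$, $c_1$, $c_2$, $\diam\Omega$, and, in the second bound, the quasi-uniformity constant.
\end{theorem}
\begin{proof}
Let $\mathscr F$ be the set of boundary faces of $\T$ that meet the disc $\{|x'|<\frac1{16},\,x_n=\delta\}$. They lie in $\{x_n=\delta\}$ and cover the disc. Each $F\in\mathscr F$ is a face of an element $T_F\subset B_{1/4}$ that lies above it. Let $F^*\subset\R^{n-1}$ be the copy of $F$ shrunk by the factor $\frac12$ about its barycenter. By shape regularity,
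\[
F^*\times[\delta,\delta+r]\subset T_F,\qquad r=r_F=c(\sigma)\diam F\le\tfrac1{16}.
\]
Put $e=u-v$. We claim that
\begin{equation}\label{eq:line}
\|e(x',\cdot)\|^2_{H^s(\R)}\gtrsim\omega_\delta(r)\quad\text{for a.e. }x'\in F^* .
\end{equation}
We fix $x'$ and regard $u$, $v$, and $e$ as functions of $x_n$.

\emph{Step} 1: \emph{the error is as large as the solution.} Let $|\cdot|_t$ denote the norm of $L^2(\delta,\delta+t)$, and let $0<\epsilon<1$. On $(\delta,\delta+r)$ the function $v$ is linear and vanishes at $\delta$, so
\begin{equation}\label{eq:linear}
|v|_{\epsilon r}=\epsilon^{3/2}|v|_r .
\end{equation}
On the same interval, $u\approx W_\delta$ by Proposition~\ref{pro:barrier}. Thus \eqref{eq:growth} gives $|u|_{\epsilon r}\ge c\,\epsilon^{s+1/2}|u|_r$, with $c$ independent of $\epsilon$. Consequently,
\[
c\,\epsilon^{s+1/2}|u|_r\le|e|_r+\epsilon^{3/2}(|u|_r+|e|_r).
\]
Since $s<1$, we can fix $\epsilon$ small and absorb a term. Using \eqref{eq:growth} again, we get
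\begin{equation}\label{eq:big}
r^{-1}|e|_r^2\gtrsim r^{-1}|u|_r^2\gtrsim W_\delta(\delta+r)^2 .
\end{equation}

\emph{Step} 2: \emph{this costs energy.} By \eqref{eq:slice}, for a.e.\ $x'$ the function $e$ is a limit in $H^s(\R)$ of smooth functions that vanish on $[-\delta,\delta]$. Write $r^{-1}|e|_r^2=\beta\|e\|_{H^s(\R)}^2$. In view of \eqref{eq:big}, we must show that
\[
W_\delta(\delta+r)^2/\beta\gtrsim\omega_\delta(r).
\]

If $s\ne\frac12$, then $\beta\lesssim r^{2s-1}$. This follows from \eqref{eq:1d} for $s<\frac12$, and from $e(\delta)=0$ and $H^s(\R)\hookrightarrow C^{s-1/2}$ for $s>\frac12$. We conclude by \eqref{eq:size1}.

Let $s=\frac12$. By \eqref{eq:1d}, $\beta\lesssim\log(1/r)$, which settles the case $\delta=0$. For $\delta>0$ put $r'=\min\{r,\delta\}$. The mean of $e$ over $(\delta-r',\delta)$ is zero. The difference of the normalized indicator functions of $(\delta,\delta+r)$ and $(\delta-r',\delta)$ has Fourier transform $\lesssim\min\{r|\xi|,1,(r'|\xi|)^{-1}\}$. The square of this bound, integrated against $|\xi|^{-1}$, is $\lesssim\log(2+r/\delta)$. Hence the squared mean of $e$ over $(\delta,\delta+r)$ is $\lesssim\log(2+r/\delta)\|e\|^2_{H^{1/2}(\R)}$. The fractional Poincar\'e inequality on this interval then gives
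\[
\beta\lesssim\log(2+r/\delta).
\]
If $r\le\delta$, we conclude by \eqref{eq:size1}. If $r>\delta$, let $\ell_1=\log(1+r/\delta)$ and $\ell_2=\log(1/(\delta+r))$, so that $\ell_1+\ell_2=\log(1/\delta)$. We have shown that $\beta\lesssim\min\{\ell_1,\ell_2\}\le2\ell_1\ell_2/(\ell_1+\ell_2)$. By \eqref{eq:size2},
\[
\frac{W_\delta(\delta+r)^2}\beta\gtrsim\frac{\ell_1}{\ell_2(\ell_1+\ell_2)}=\frac1{\ell_2}-\frac1{\ell_1+\ell_2}=\omega_\delta(r).
\]
This proves \eqref{eq:line}.

\emph{Step} 3: \emph{summation.} The sets $F^*$ are disjoint. By \eqref{eq:line}, \eqref{eq:slice}, and \eqref{eq:omega},
\[
\|u-v\|_s^2\gtrsim\|u-v\|^2_{H^s(\R^n)}\gtrsim\sum_{F\in\mathscr F}|F|\,\omega_\delta(\diam F).
\]
This gives the bound for quasi-uniform meshes. In general $\#\mathscr F\le N$. For a small constant $c$, the faces with $\diam F\le cN^{-1/(n-1)}$ therefore cover at most half of the disc. The other faces give the first bound, by \eqref{eq:omega}.
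\end{proof}

\subsection{A two-sided estimate for the split ring}
For $0\le\delta<1$ define
\[
\mathcal R=\{x\in(-3,3)^n:\max\{|x_1|,|x_n|\}>1\},\qquad S^\delta=[1,3]\times[-3,3]^{n-2}\times[-\delta,\delta],
\]
and $\Omega^\delta=\mathcal R\setminus S^\delta$. For $0<\delta\le\frac1{16}$ this is a connected Lipschitz polytope. In the plane it is a C-shaped polygon with twelve sides, all of length at least $\frac{15}{16}$, and with angles $\frac\pi2$ and $\frac{3\pi}2$. It has a gap of half-width $\delta$ centered at $(2,0,\dots,0)$. For every small $h$, a subdivision into boxes with sides comparable to $h$ yields quasi-uniform meshes whose constants do not depend on $\delta$.

\begin{theorem}[exact error law]\label{thm:ring}
Let $0\le\delta\le\frac1{16}$ and let $\T$ be a quasi-uniform mesh of $\Omega=\Omega^\delta$. Then
\[
\|\tau-G_\T1\|_s^2=\int_\Omega(\tau-G_\T1)\dd x\approx\rho(\delta+h)-\rho(\delta).
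\]
The constants depend only on $n$, $s$, and the shape regularity and quasi-uniformity constants.
\end{theorem}
\begin{proof}
The identity is Galerkin orthogonality, and the lower bound is Theorem~\ref{thm:lower}. For the upper bound, fix $0\le f\in C_0^\infty(\R^n)$ with $f=1$ on $[-3,3]^n$. We have $\partial\Omega^\delta\subset S^\delta\cup\partial\mathcal R$, and $\Omega^\delta\setminus(S^\delta)_h=\Omega^{\delta+h}$. The polytope $\mathcal R$ has no crack, so \eqref{eq:cover} holds for it. By \eqref{eq:fe-erosion}, Lemma~\ref{lem:sub}, and the second part of Proposition~\ref{pro:convex},
\[
\|\tau-G_\T1\|_s^2\lesssim E(\Omega^\delta)-E(\Omega^{\delta+h})+h .
\]
We claim that
\begin{equation}\label{eq:step}
E(\Omega^t)-E(\Omega^{t+r})\lesssim\rho(t+r)-\rho(t),\qquad0<r\le t\le\tfrac18 .
\end{equation}

Let $\tau^t$ be the torsion function of $\Omega^t$. Proposition~\ref{pro:barrier}(ii) applies in the unit ball about each point of $S^0$. If $x\in(S^t)_{3r}$ and $y\in\R^n$, then $\dist(x+y,S^0)\le d:=t+3r+|y|$. For $d<\frac14$ we obtain $\tau^t(x+y)\lesssim W_t(d)$. The same bound holds for $d\ge\frac14$, since $\tau^t\lesssim1$ and $W_t(\frac14)\gtrsim1$ by \eqref{eq:growth}. Using \eqref{eq:growth} again,
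\[
\tau^t(x+y)\lesssim(1+|y|/r)^sW_t(t+r).
\]
The set $\Omega^t\cap(S^t)_{3r}$ has measure $\lesssim r$. Lemma~\ref{lem:cut}(ii) thus applies with $M^2\approx rW_t(t+r)^2\lesssim r$. It gives
\[
E(\Omega^t)-E(\Omega^{t+r})\lesssim r+r^{1-2s}W_t(t+r)^2 ,
\]
and \eqref{eq:step} follows from \eqref{eq:size1} and \eqref{eq:omega}.

Now divide $[\delta,\delta+h]$ into intervals $[t,t+r]$ with $r\le t$, and add the estimates \eqref{eq:step}. For $\delta=0$ there are infinitely many intervals, and we use that $E(\Omega^t)\to E(\Omega^0)$ as $t\downarrow0$. Since $h\lesssim\omega_\delta(h)$, the proof is complete.
\end{proof}

\begin{remark}[nonuniformity among Lipschitz polytopes]\label{rk:nonuniform}
For $h\le\delta$ the squared error is comparable to $h\rho'(\delta)$. The factor $\rho'(\delta)$ is comparable to $\delta^{-2s}$, $\delta^{-1}|\log\delta|^{-2}$, or $\delta^{2s-2}$ for $s<\frac12$, $s=\frac12$, or $s>\frac12$. For $\delta=h^2$ the squared error is comparable to $\rho(h)$. On the other hand, the bounds \eqref{eq:fe} with $\theta_1$ hold uniformly in $\delta$, by Theorem~\ref{thm:erosion}. For $s>\frac14$, the best $L^2$ rate that holds uniformly over these Lipschitz polytopes is therefore exactly $\rho(h)$.
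\end{remark}

\begin{remark}[other discrete spaces]
Theorem~\ref{thm:lower} holds for elements of any fixed degree $k$. It suffices to replace \eqref{eq:linear} by $|v|_{\epsilon r}\le C_k\epsilon^{3/2}|v|_r$.

For $s\le\frac12$ a crack has zero capacity (see \cite{CHM}). The loss then comes from imposing zero values on it, and it disappears if the crack is deleted from the model. This is not so for $s>\frac12$, by Remark~\ref{rk:reg}. Nor does it help to free the boundary values on a gap of positive width, which is conforming for $s<\frac12$. Indeed, for $h\le\delta$ we have $W_\delta(\delta+rt)\approx t^sW_\delta(\delta+r)$ on $0<t<1$. The closed bounded set $\{g\in L^2(0,1):ct^s\le g\le Ct^s\}$ contains no polynomial, so it has positive distance from the polynomials of degree $k$. Hence \eqref{eq:big} still holds, and Step 2 uses no boundary values when $s<\frac12$. On $\Omega^\delta$ with $\delta=h$, the squared error is again $\gtrsim h^{1-2s}$.
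\end{remark}

\section{Finite element approximation of the fractional control problem}
\subsection{The two schemes}
For $z\in\Zad$, let $u_\T(z)\in\V(\T)$ solve \eqref{eq:state} with test functions in $\V(\T)$. Let $p_\T(z)\in\V(\T)$ solve \eqref{eq:adjoint} with $u=u_\T(z)$ and test functions in $\V(\T)$. The \emph{semidiscrete} scheme minimizes $J(u_\T(z),z)$ over $\Zad$. The \emph{fully discrete} scheme minimizes it over the piecewise constant functions in $\Zad$. Put $Q=I$ in the first case and $Q=P_\T$ in the second. Let $\Pi$ denote pointwise projection onto $[\mathfrak a,\mathfrak b]$. Every local minimizer is a \emph{discrete stationary point}, that is,
\begin{equation}\label{eq:stationary}
\bar z_\T=\Pi(-\alpha^{-1}Q\bar p_\T),\qquad\text{where }\bar u_\T=u_\T(\bar z_\T),\quad\bar p_\T=p_\T(\bar z_\T).
\end{equation}

\subsection{Error estimates}
\begin{lemma}[instrumental error bound]\label{lem:semi}
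Assume \ref{A1}--\ref{A3}. Then, uniformly in $z\in\Zad$,
\[
\|u(z)-u_\T(z)\|+\|p(z)-p_\T(z)\|+\|p(z)-Qp(z)\|\lesssim\theta(h).
\]
In the norm $\|\cdot\|_s$, the first two errors are $\lesssim\theta(h)^{1/2}$.
\end{lemma}
\begin{proof}
We omit the argument $z$. We have $u=Gf$ and $p=Gg$, where $f=z-a(\cdot,u)$ and $g=L_u(\cdot,u)-a_u(\cdot,u)p$ are uniformly bounded in $L^2(\Omega)$. By \eqref{eq:fe}, it suffices to show that $d=G_\T f-u_\T$ and $d'=G_\T g-p_\T$ are $O(\theta(h))$ in $\|\cdot\|_s$.

Write $a(\cdot,u)-a(\cdot,u_\T)=V(u-u_\T)$, where $0\le V\lesssim1$. Then
\[
\|d\|_s^2=-\big(V(u-G_\T f+d),d\big)\lesssim\theta(h)\|d\| .
\]
Similarly,
\[
\|d'\|_s^2=\big(L_u(\cdot,u)-L_u(\cdot,u_\T)-[a_u(\cdot,u)-a_u(\cdot,u_\T)]p-a_u(\cdot,u_\T)(p-G_\T g+d'),\,d'\big).
\]
Since $p$ is bounded and $a_u\ge0$, this is $\lesssim(\|u-u_\T\|+\|p-G_\T g\|)\|d'\|\lesssim\theta(h)\|d'\|$.
\end{proof}

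The next proof follows the contradiction argument of \cite{ACT}, which is also used in \cite{O22,O23}.

\begin{theorem}[error estimate]\label{thm:control}
Let $\Omega$ be a polytope and assume \ref{A1}--\ref{A3}. Let $\bar z\in\Zad$ satisfy \eqref{eq:first} and \eqref{eq:second}. Along a sequence of meshes with $h\to0$, let $\bar z_\T$ be discrete stationary points of either scheme such that $\bar z_\T\to\bar z$ in $L^2(\Omega)$. Then, for small $h$,
\[
\|\bar z-\bar z_\T\|+\|\bar u-\bar u_\T\|+\|\bar p-\bar p_\T\|\lesssim\theta(h),\qquad
\|\bar u-\bar u_\T\|_s+\|\bar p-\bar p_\T\|_s\lesssim\theta(h)^{1/2}.
\]
\end{theorem}
\begin{proof}
Let $t=\|\bar z_\T-\bar z\|$, which we may assume to be positive. Put
\[
v_\T=\frac{\bar z_\T-\bar z}t,\qquad y_\T=\frac{u(\bar z_\T)-\bar u}t,\qquad\pi_\T=\frac{p(\bar z_\T)-\bar p}t .
\]
In $\Omega$ these functions solve
\[
(-\Delta)^sy_\T+V_\T y_\T=v_\T,\qquad(-\Delta)^s\pi_\T+a_u(\cdot,u(\bar z_\T))\pi_\T=\Xi_\T y_\T .
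\]
Here $V_\T\ge0$ and $\Xi_\T$ are the averages of $a_u$ and of $L_{uu}-\bar p\,a_{uu}$ over the segment from $\bar u$ to $u(\bar z_\T)$. They are uniformly bounded, so $y_\T$ and $\pi_\T$ are bounded in $X(\Omega)$. By Lemma~\ref{lem:semi}, it thus suffices to prove that $t\lesssim\theta(h)$.

Suppose that $t/\theta(h)\to\infty$ along a subsequence. The embedding $X(\Omega)\hookrightarrow L^2(\Omega)$ is compact. We may therefore assume that $v_\T\rightharpoonup v$, $y_\T\to y$, and $\pi_\T\to\pi$ in $L^2(\Omega)$, and that $u(\bar z_\T)\to\bar u$ a.e. Passing to the limit in the two equations gives $y=y_v$ and $j''(\bar z)v^2=\alpha\|v\|^2+(\pi,v)$.

By \eqref{eq:stationary}, $(Q\bar p_\T+\alpha\bar z_\T,v_\T)\le0$. By Lemma~\ref{lem:semi}, $\|Q\bar p_\T-p(\bar z_\T)\|\lesssim\theta(h)$. Dividing by $t$, we obtain
\[
t^{-1}(\bar{\mathfrak p},v_\T)+(\pi_\T,v_\T)+\alpha\lesssim\theta(h)/t\to0 .
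\]
The first term is nonnegative by \eqref{eq:first}. Since $t\to0$, it follows that $(\bar{\mathfrak p},v)=0$ and $(\pi,v)+\alpha\le0$. The function $v$ inherits the sign conditions from $v_\T$, so $\bar{\mathfrak p}v\ge0$ a.e. Hence $v\in C_{\bar z}$. As $\|v\|\le1$, we have $j''(\bar z)v^2\le0$, and \eqref{eq:second} forces $v=0$. Then $\alpha\le0$, which is a contradiction.
\end{proof}

\subsection{Lower bounds}
On a polytope with a crack, the loss occurs whenever the load is bounded, nonnegative, and not zero. For instance, it occurs whenever $a(\cdot,0)=0$, $\mathfrak a\ge0$, and $\bar z\ne0$.

\begin{theorem}[lower bound for the state and the control]\label{thm:lowpair}
Let $\Omega$ be a polytope with a crack and assume \ref{A1}--\ref{A2}. Let $\bar z\in\Zad$ be such that $\bar z-a(\cdot,0)$ is bounded, nonnegative, and not zero. Then, for every mesh with $h$ sufficiently small and every $z\in\Zad$,
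\[
\|\bar u-u_\T(z)\|+\|\bar z-z\|\gtrsim\|\bar u-u_\T(z)\|_s^2\gtrsim\rho\big(N^{-1/(n-1)}\big).
\]
On quasi-uniform meshes the right-hand side can be replaced by $\rho(h)$.
\end{theorem}
\begin{proof}
The second inequality follows from Lemma~\ref{lem:hopf} and, after a dilation, from Theorem~\ref{thm:lower} with $\delta=0$. For the first, write $u_\T=u_\T(z)$ and note that $\|u_\T\|\lesssim1$. The two state equations give
\[
\|\bar u-u_\T\|_s^2=(\bar z-a(\cdot,\bar u),\bar u-u_\T)-(\bar z-z,u_\T)+(a(\cdot,\bar u)-a(\cdot,u_\T),u_\T).
\]
Where $|u_\T|>\|\bar u\|_{L^\infty}$, the last integrand is nonpositive by monotonicity. Elsewhere it is $\lesssim|\bar u-u_\T|$ by \ref{A2}.
\end{proof}

We now give problems for which the control error alone is this large.

\begin{theorem}[lower bound for the control]\label{thm:lowcontrol}
Let $\Omega$ be a polytope. Let $a=a(u)$ be nondecreasing and of class $C^2$, with $a'$ and $a''$ bounded. Let $\mathfrak a\le-1$, $\mathfrak b\ge\|\tau\|_{L^\infty}$, and
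\[
L(x,u)=-\alpha\big[u+\tau(x)a(u)\big].
\]
Then \ref{A1}--\ref{A3} hold, and $\bar z=\tau$ is the unique optimal control and satisfies \eqref{eq:second}. All discrete stationary points converge to $\bar z$ as $h\to0$. For $h$ sufficiently small they satisfy
\begin{equation}\label{eq:lowcontrol}
\|\tau-G_\T1\|_s^2\lesssim\|\bar z-\bar z_\T\|+\varsigma h^{2s}.
\end{equation}
Here $\varsigma=0$ if the scheme is semidiscrete or $a=0$, and $\varsigma=1$ otherwise. On the rings $\Omega^\delta$, the constant and the threshold for $h$ do not depend on $\delta\in[0,\frac1{16}]$.
\end{theorem}
\begin{proof}
The assumptions are clear. Testing \eqref{eq:state} with $\tau$ gives $(1,u)+(a(u),\tau)=(z,\tau)$. Hence
\[
j(z)=\tfrac\alpha2\|z\|^2-\alpha(z,\tau),
\]
which proves the claims about $\bar z$.

Let $V=a'(\bar u_\T)$, $\psi=1+V\tau$, $q_\T=-\bar p_\T/\alpha$, and $e=\tau-q_\T$. Then $1\le\psi\lesssim1$ on $\Omega$. The discrete adjoint equation says that $q_\T$ is the Galerkin approximation of $\tau$ for the form $\A(\cdot,\cdot)+(V\cdot,\cdot)$, with load $\psi$. Therefore
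\begin{equation}\label{eq:e}
\|\tau-G_\T1\|_s^2\le\|e\|_s^2\le\|e\|_s^2+(Ve,e)=(\psi,e).
\end{equation}
C\'ea's lemma and the duality argument for this form, combined with \eqref{eq:fe}, give
\[
\|e\|_s\lesssim\theta_1(h)^{1/2},\qquad\|e\|\lesssim\theta_1(h)^{1/2}\|e\|_s .
\]
Since $\bar z_\T=\Pi(Qq_\T)$ and $\Pi\tau=\tau$, it follows that $\bar z_\T\to\tau$.

Because $\mathfrak a\le-1$, we have $\Pi(y)\le y+(y_-)^2$ for all real $y$. Because $Q\tau\ge0$, we have $(Qq_\T)_-\le|Qe|$. Thus $\bar z_\T\le Qq_\T+(Qe)^2$, and so
\[
(\psi,e)\le(\psi,\tau-\bar z_\T)+C\|e\|^2+|(\psi,(I-Q)(\tau-e))| .
\]
The last term vanishes if $Q=I$ or $\psi=1$. Otherwise $\bar z_\T$ is piecewise constant, so $\|(I-Q)\tau\|\le\|\tau-\bar z_\T\|$. By \eqref{eq:P0}, the last term is then $\lesssim\|\tau-\bar z_\T\|+h^s\|e\|_s$. Inserting this in \eqref{eq:e} gives
\[
\|e\|_s^2\lesssim\|\tau-\bar z_\T\|+\theta_1(h)\|e\|_s^2+\varsigma h^s\|e\|_s .
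\]
For small $h$ we absorb the middle term and use Young's inequality to obtain \eqref{eq:lowcontrol}. The uniformity in $\delta$ follows from that of \eqref{eq:fe} with $\theta_1$.
\end{proof}

\begin{corollary}[range of validity of \eqref{eq:known}]\label{cor:main}
Let $\Omega$ be a polytope, and consider either scheme.
\begin{enumerate}[label=(\roman*)]
\item The estimate \eqref{eq:known} holds, for some $\kappa$, under all data and mesh sequences allowed in Theorem~\ref{thm:control} if and only if $\Omega$ has no crack or $s\le\frac14$.
\item If $\Omega$ has a crack and $s>\frac14$, then the problems of Theorem~\ref{thm:lowcontrol} satisfy $\|\bar z-\bar z_\T\|\approx\rho(h)$ along every sequence of quasi-uniform meshes with $h\to0$.
\item If $\Omega$ has a crack and $\varsigma=0$, then these problems satisfy $\|\bar z-\bar z_\T\|\gtrsim\rho(N^{-1/(n-1)})$ for every $s\in(0,1)$ and every sufficiently fine mesh. An error $\varepsilon$ thus requires $N\gtrsim\varepsilon^{-(n-1)/|2s-1|}$ if $s\ne\frac12$, and $N\ge\exp(c/\varepsilon)$ if $s=\frac12$.
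\item If $s>\frac14$, then no estimate of the form \eqref{eq:known} holds uniformly for these problems on the Lipschitz polytopes $\Omega^\delta$, $0<\delta\le\frac1{16}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (iii) follows from \eqref{eq:lowcontrol} and Theorem~\ref{thm:lower}. So does the lower bound in (ii), because $h^{2s}=o(\rho(h))$ for $s>\frac14$. The upper bound in (ii) and the sufficiency in (i) follow from Theorem~\ref{thm:control} and \eqref{eq:table}. The necessity in (i) follows from (ii), since $|2s-1|<\min\{2s,1\}$ for $s>\frac14$. For (iv), combine \eqref{eq:lowcontrol} with Theorem~\ref{thm:ring} for $\delta=h^2$, as in Remark~\ref{rk:nonuniform}.
\end{proof}

\end{document}
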